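\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y^\delta}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[$\ell^1$-regularization with rates in all $\ell^q$-norms]
{On $\ell^1$-regularization with simultaneous convergence rates in all $\ell^q$-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For general injective operators and non-sparse solutions, the known convergence rates of $\ell^1$-regularization concern the $\ell^1$-norm. We show that, after a data-dependent set of components is deleted from the regularized solution, corresponding estimates hold in all $\ell^q$-norms at once, $1\le q\le\infty$, with constants independent of $q$. For the Ces\`aro operator and other examples this gives minimax optimal rates in the underlying Hilbert space, which are faster than the known ones by a power of the noise level. A diagonal example shows that without the deletion no parameter choice attains them. The proof rests on an intersection property of balls with different exponents $q$.
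\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Convergence rates for $\ell^1$-regularization with solutions that are summable but not sparse were first proved by Burger, Flemming and Hofmann \cite{BFH}, under range conditions on the unit sequences. Flemming, Hofmann and Veseli\'c \cite[Theorem~3.3]{FHV} obtained a smaller rate function by replacing a sum of norms with norms of signed sums. The range conditions were weakened in \cite{FH,FHV2} and then removed by Flemming and Gerth \cite{FG} (cf.\ also \cite{GH}). All these results measure the error in $\ell^1$. The equation of interest, however, is usually posed in a Hilbert space, and there they give only what follows from $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$. Estimates in further norms are available for operators with two-sided bounds in a (weighted) sequence space, see \cite{MH,PH}. Our aim is to extend the theorems of \cite{FHV} and \cite{FG}, under their own hypotheses, to the whole scale of $\ell^q$-norms.

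Let $Y$ be a real Banach space and let $A:\ell^1\to Y$ be linear, bounded, \emph{injective} and sequentially weak*-to-weak continuous. This covers the setting of \cite{FHV}, in which $Ax=\widetilde A\sum_kx_ku^{(k)}$ for an orthonormal basis $\{u^{(k)}\}$ of a Hilbert space $X$ and a bounded injective operator $\widetilde A:X\to Y$. The error in $X$ is then the $\ell^2$-error of the coefficients. We want to approximate $\xdag\in\ell^1$ from data with
\[
\|A\xdag-\yd\|_Y\le\delta,\qquad\delta>0 .
\]

We write $\|\cdot\|_q$ for the $\ell^q$-norm and $e^{(k)}$ for the unit sequences. The modulus $|x|$ and the minimum $x\wedge x'$ are taken componentwise. For $M\subset\N$ the projection $P_M$ sets all components outside $M$ to zero, and $P_n:=P_{\{1,\dots,n\}}$, $Q_n:=I-P_n$.

For $1<p<\infty$ and $\alpha>0$ the problem
\begin{equation}\label{eq:tik}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1\to\min,\qquad x\in\ell^1,
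\end{equation}
has minimizers $\xad$, and they have finite support (cf.\ \cite[Section~1]{FG}). As in \cite{FHV} we fix $1<\tau_1\le\tau_2$ and use the discrepancy principle. Throughout, $z=\xad$ denotes a minimizer with
\begin{equation}\label{eq:discr}
\tau_1\delta\le\|Az-\yd\|_Y\le\tau_2\delta ,
\end{equation}
except that $z:=0$ if $\|\yd\|_Y\le\tau_2\delta$. The solution $\xdag$ belongs to the set
\[
F:=\{x\in\ell^1:\|Ax-\yd\|_Y\le\delta\},
\]
and comparing values in \eqref{eq:tik} gives
\begin{equation}\label{eq:z}
\|z\|_1\le\|x\|_1,\qquad\|A(z-x)\|_Y\le(1+\tau_2)\delta\qquad\text{for all }x\in F .
\end{equation}

The element $z$ may contain a single spurious component that is as large as its whole $\ell^1$-error, up to a constant. Weaker norms then yield no better rate (Proposition~\ref{pro:plain}). We therefore consider \emph{pruned} solutions $P_Sz$, where the set $S\subset\supp z$ is chosen from the data and does not depend on $q$.

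Section~\ref{s2} proves the geometric fact on which the paper is built. The main theorem and examples follow in Section~\ref{s3}. Section~\ref{s4} characterizes the error bounds that one method can attain simultaneously, and it gives a convex pruning rule for $q=1,2$. Section~\ref{s5} treats diagonal operators and shows that pruning cannot be omitted.

\section{Intersection properties of $\ell^q$-balls}\label{s2}

For $c\in\ell^1$, $1\le q\le\infty$ and $r\ge0$ put $B_q(c,r):=\{w\in\R^\N:\|w-c\|_q\le r\}$. If finitely many balls of one norm meet pairwise, then the centre of the smallest lies in all the doubled balls. For different exponents there is no smallest ball, but a similar conclusion holds. The thinning in Step~2 below is modelled on the discretization of concave functions in real interpolation theory (cf.\ \cite{BK}).

\begin{proposition}\label{pro:balls}
Let $B_{q_i}(c^i,r_i)$, $i\in\mathcal I$, be balls of finite radii, any two of which intersect. Then there is a sequence $w$ with
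\[
\|w-c^i\|_{q_i}\le40\,r_i\qquad\text{for all }i\in\mathcal I .
\]
\end{proposition}

\begin{proof}
Such balls are compact in the product topology of $\R^\N$, so we may assume that $\mathcal I$ is finite. If some $r_i=0$, take $w=c^i$. If all exponents agree, take the centre of a smallest ball. In the remaining case put
\[
\theta_i:=1/q_i,\qquad\lambda_i(t):=\theta_it-\log_2r_i,\qquad
\Lambda(t):=\max_i\lambda_i(t),\qquad t\in\R .
\]

\emph{Step 1: splitting a sequence.} Let $\|u\|_{q_i}\le r_i$ and $t\in\R$. Write $u=u^++u^-$, where $u^+$ consists of the components with $|u_k|>r_i2^{-\theta_it}$. There are at most $2^t$ of them. H\"older's inequality for $u^+$, and interpolation between $\ell^{q_i}$ and $\ell^\infty$ for $u^-$, give
\begin{equation}\label{eq:split}
\begin{aligned}
\|u^+\|_{1/\vartheta}&\le2^{\vartheta t-\lambda_i(t)}&&\text{for }\theta_i\le\vartheta\le1,\\
\|u^-\|_{1/\vartheta}&\le2^{\vartheta t-\lambda_i(t)}&&\text{for }0\le\vartheta\le\theta_i .
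\end{aligned}
\end{equation}

\emph{Step 2: a chain of balls.} Consider the lines $\lambda_i$ that carry the linear pieces of the convex function $\Lambda$, one index for each piece. Their slopes increase strictly from $\min_i\theta_i$ to $\max_i\theta_i$. Call two of them \emph{linked} if, at the point $t$ where they cross, their common value is at least $\Lambda(t)-1$. Lines of adjacent pieces are linked. Hence there is a chain with increasing slopes from the first line to the last in which successive lines are linked. Take a shortest such chain and label its members $1,\dots,J$, where $J\ge2$.

Let $s_l$ be an interior point of the interval on which $\Lambda=\lambda_l$. Then $s_1<\dots<s_J$, and for $l<l'$ the lines $\lambda_l$ and $\lambda_{l'}$ cross in $[s_l,s_{l'}]$. Denote the crossing point of $\lambda_l$ and $\lambda_{l+1}$ by $t_l$. The function $\Lambda-\lambda_l$ is nonincreasing to the left of $s_l$ and nondecreasing to the right of it. By minimality, $\lambda_l$ and $\lambda_{l+2}$ are not linked. Therefore
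\begin{equation}\label{eq:gap}
(\Lambda-\lambda_l)(s_{l+2})>1,\qquad(\Lambda-\lambda_{l+2})(s_l)>1,\qquad1\le l\le J-2 .
\end{equation}

\emph{Step 3: definition of $w$.} The balls $l$ and $l+1$ meet, so $c^{l+1}-c^l=u+u'$ with $\|u\|_{q_l}\le r_l$ and $\|u'\|_{q_{l+1}}\le r_{l+1}$. Apply \eqref{eq:split} to both terms with $t=t_l$. Since the two lines are linked, we get $c^{l+1}-c^l=d_l^++d_l^-$ with
\begin{equation}\label{eq:d}
\begin{aligned}
\|d_l^+\|_{1/\vartheta}&\le4\cdot2^{\vartheta t_l-\Lambda(t_l)}&&\text{for }\theta_{l+1}\le\vartheta\le1,\\
\|d_l^-\|_{1/\vartheta}&\le4\cdot2^{\vartheta t_l-\Lambda(t_l)}&&\text{for }0\le\vartheta\le\theta_l .
\end{aligned}
\end{equation}
Set $w:=c^1+\sum_{l=1}^{J-1}d_l^-$.

Now fix any ball $B_q(c,r)$ of the original family, with line $\lambda$ and slope $\theta=1/q$. Choose $m\in\{1,\dots,J-1\}$ with $\theta_m\le\theta\le\theta_{m+1}$. Then
\begin{equation}\label{eq:decomp}
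w-c=\rho-\sum_{l<m}d_l^++\sum_{l>m}d_l^-,\qquad
\rho:=c^m+d_m^--c=c^{m+1}-d_m^+-c .
\end{equation}
With $g:=\Lambda-\lambda\ge0$ we have $2^{\theta t-\Lambda(t)}=r\,2^{-g(t)}$.

\emph{Step 4: the two sums.} Write $g=(\Lambda-\lambda_l)+(\lambda_l-\lambda)$. For $l>m$ the second summand is nondecreasing. So $g$ is nondecreasing on $[s_l,\infty)$, and \eqref{eq:gap} gives $g(s_{l+2})\ge g(s_l)+1$ if $l+2\le J$. In the same way, for $l\le m$ the function $g$ is nonincreasing on $(-\infty,s_l]$, and $g(s_{l-2})\ge g(s_l)+1$ if $l\ge3$. Consequently
\begin{align*}
g(t_l)&\ge g(s_l)\ge\lfloor(l-m-1)/2\rfloor&&\text{for }l>m,\\
g(t_l)&\ge g(s_{l+1})\ge\lfloor(m-l-1)/2\rfloor&&\text{for }l<m .
\end{align*}
Thus $\sum_{l\ne m}2^{-g(t_l)}\le8$. By \eqref{eq:d} with $\vartheta=\theta$, the two sums in \eqref{eq:decomp} contribute at most $32r$ to $\|w-c\|_q$.

\emph{Step 5: the term $\rho$.} For $j\in\{m,m+1\}$ the ball $j$ meets $B_q(c,r)$, and
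\[
r_j=2^{\theta_jt_m-\lambda_j(t_m)}\le2\cdot2^{\theta_jt_m-\Lambda(t_m)} .
\]
The two formulas for $\rho$ and \eqref{eq:d} therefore yield decompositions
\[
\rho=u^j+v^j,\qquad\|u^j\|_q\le r,\qquad\|v^j\|_{q_j}\le6\cdot2^{\theta_jt_m-\Lambda(t_m)} .
\]
The sequence $v:=|v^m|\wedge|v^{m+1}|$ obeys the last bound for both values of $j$. By interpolation, $\|v\|_q\le6\cdot2^{\theta t_m-\Lambda(t_m)}\le6r$. Since $|\rho|\le|u^m|+|u^{m+1}|+v$, we obtain $\|\rho\|_q\le8r$, and so $\|w-c\|_q\le40r$.
\end{proof}

The common point can be rounded to a pruned version of $z$.

\begin{proposition}\label{pro:round}
In Proposition~\ref{pro:balls} suppose also that
\begin{equation}\label{eq:oracle}
\bigl\||c^i|\wedge|z-c^i|\bigr\|_{q_i}\le r_i\qquad\text{for all }i\in\mathcal I .
\end{equation}
Then there is a set $S\subset\supp z$ with $\|P_Sz-c^i\|_{q_i}\le81\,r_i$ for all $i\in\mathcal I$.
\end{proposition}

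\begin{proof}
Let $S:=\{k:|z_k-w_k|<|w_k|\}$. Then
\[
|P_Sz-w|=|w|\wedge|z-w|\le|w-c^i|+\bigl(|c^i|\wedge|z-c^i|\bigr),
\]
and hence $\|P_Sz-c^i\|_{q_i}\le2\|w-c^i\|_{q_i}+r_i\le81r_i$.
\end{proof}

\section{Improved convergence rates}\label{s3}

We first recall the known estimates. Some of them use the range conditions
\begin{equation}\label{eq:range}
e^{(k)}=A^*f^{(k)},\qquad f^{(k)}\in Y^*,\quad k\in\N .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.3]{FHV}, \cite[Section~3]{FG}}]\label{thm:known}
There are $\beta\in(0,1]$ and numbers $0<\gamma_1\le\gamma_2\le\dots$, depending only on $A$, such that
\begin{equation}\label{eq:vi}
\beta\|x'-x\|_1\le\|x'\|_1-\|x\|_1+\varphi(x,\|Ax'-Ax\|_Y)
\end{equation}
for all $x,x'\in\ell^1$, where
\[
\varphi(x,t):=2\inf_{n\in\N}\bigl(\|Q_nx\|_1+\gamma_nt\bigr).
\]
Under \eqref{eq:range} one can take $\beta=1$ and
\begin{equation}\label{eq:signs}
\gamma_n=\sup_{a_k\in\{-1,0,1\}}\Bigl\|\sum_{k=1}^na_kf^{(k)}\Bigr\|_{Y^*} .
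\end{equation}
\end{theorem}

Together with \eqref{eq:z} this gives, with $c_0:=2(1+\tau_2)/\beta$,
\begin{equation}\label{eq:l1}
\|z-x\|_1\le c_0\bigl(\|Q_nx\|_1+\gamma_n\delta\bigr)\qquad\text{for all }x\in F,\ n\in\N .
\end{equation}

We introduce rate functions for $1\le q\le\infty$ and $t>0$. The first is
\[
\psi_q(x,t):=\sup\bigl\{\||x|\wedge|h|\|_q:\ h\in\ell^1,\ \|Ah\|_Y\le t\bigr\}.
\]
It is a worst-case form of the ideal keep-or-kill error of Donoho and Johnstone \cite{DJ}. Under \eqref{eq:range} we also put, with the conjugate exponent $q^*$,
\begin{gather*}
\Gamma_q(M):=\sup_{\|a\|_{q^*}\le1}\Bigl\|\sum_{k\in M}a_kf^{(k)}\Bigr\|_{Y^*},\\
\Phi_q(x,t):=\inf_{M\subset\N\text{ finite}}\bigl(\|x-P_Mx\|_q+t\,\Gamma_q(M)\bigr).
\end{gather*}
Finally, for any $\beta$ and $(\gamma_n)$ as in Theorem~\ref{thm:known}, let
\begin{gather*}
\gamma_{n,q}:=\sup\bigl\{\|P_nh\|_q:\ \|Ah\|_Y\le1,\ \|h\|_1\le\gamma_n\bigr\}\le\gamma_n,\\
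\Theta_q(x,t):=\inf_{n:\ \|Q_nx\|_1\le\gamma_{n+1}t}
\Bigl(\|Q_nx\|_q+\gamma_{n,q}\Bigl(t+\frac{\|Q_nx\|_1}{\gamma_n}\Bigr)\Bigr).
\end{gather*}

For $\Psi=\psi$ or $\Psi=\Theta$, the \emph{$\Psi$-rule} selects, among the finitely many subsets of $\supp z$, a set $S$ that minimizes
\begin{equation}\label{eq:rule}
\sup_{x\in F}\ \sup_{1\le q\le\infty}\ \frac{\|P_Sz-x\|_q}{\Psi_q(x,\delta)} .
\end{equation}
Here $0/0:=0$ and $c/0:=\infty$ for $c>0$. The rule uses no information on $\xdag$ beyond $\yd$ and $\delta$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\xdag\in\ell^1$, $\delta>0$ and $\|A\xdag-\yd\|_Y\le\delta$.
\begin{itemize}
\item[(a)] Assume \eqref{eq:range} and choose $S$ by the $\psi$-rule. Then for all $1\le q\le\infty$
\[
\|P_Sz-\xdag\|_q\le81(1+\tau_2)\,\psi_q(\xdag,\delta)\le81(1+\tau_2)\,\Phi_q(\xdag,\delta).
\]
\item[(b)] Without assuming \eqref{eq:range}, choose $S$ by the $\Theta$-rule. Then for all $1\le q\le\infty$
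\[
\|P_Sz-\xdag\|_q\le243\,c_0\,\Theta_q(\xdag,\delta).
\]
\end{itemize}
Moreover, $\Theta_q\le2\varphi$ for all $q$, and in the case \eqref{eq:signs} also $\Phi_q\le\varphi/2$.
\end{theorem}

\begin{proof}
Since $\xdag\in F$, it suffices in each part to find one set for which \eqref{eq:rule} is at most the stated constant.

(a) Put $\eta:=(1+\tau_2)\delta\ge2\delta$ and consider the balls
\[
B_q\bigl(x,\psi_q(x,\eta)\bigr),\qquad x\in F,\quad1\le q\le\infty .
\]
Given $x,x'\in F$, let $v_k$ be the median of $0,x_k,x_k'$. A median lies between any two of the three numbers, so
\[
|v-x|\le|x|\wedge|x-x'|,\qquad|v-x'|\le|x'|\wedge|x-x'| .
\]
Because $\|A(x-x')\|_Y\le\eta$, the sequence $v$ lies in all the balls centred at $x$ or $x'$. Hence the balls intersect pairwise. Condition \eqref{eq:oracle} follows from \eqref{eq:z}. Rescaling $h$ shows that $\psi_q(x,\eta)\le(1+\tau_2)\psi_q(x,\delta)$, and Proposition~\ref{pro:round} gives the first inequality.

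By \eqref{eq:range} we have $\sum_{k\in M}a_kh_k=\langle\sum_{k\in M}a_kf^{(k)},Ah\rangle$. Duality yields $\|P_Mh\|_q\le\Gamma_q(M)\|Ah\|_Y$. Since $\||x|\wedge|h|\|_q\le\|x-P_Mx\|_q+\|P_Mh\|_q$, we get $\psi_q\le\Phi_q$.

(b) Put $\varepsilon_n(x):=\delta+\|Q_nx\|_1/\gamma_n$. For $x\in F$, \eqref{eq:z} and \eqref{eq:l1} give $\|A(z-x)\|_Y\le c_0\varepsilon_n(x)$ and $\|z-x\|_1\le c_0\gamma_n\varepsilon_n(x)$. Thus
\begin{equation}\label{eq:head}
\|P_n(z-x)\|_q\le c_0\gamma_{n,q}\,\varepsilon_n(x)\qquad\text{for all }x\in F,\ n\in\N,\ 1\le q\le\infty .
\end{equation}
For every triple $(x,n,q)$ with $x\in F$ and $\|Q_nx\|_1\le\gamma_{n+1}\delta$ take the $\ell^q$-ball with centre $x$ and radius
\[
3c_0\bigl(\|Q_nx\|_q+\gamma_{n,q}\,\varepsilon_n(x)\bigr).
\]
Condition \eqref{eq:oracle} follows from \eqref{eq:head} and $|x|\wedge|z-x|\le|Q_nx|+|P_n(z-x)|$.

Order two triples $(x,n,q)$ and $(x',n',q')$ so that either $n<n'$, or $n=n'$ and $\varepsilon_n(x)\le\varepsilon_n(x')$. In the first case $\|Q_{n'}x\|_1\le\gamma_{n+1}\delta\le\gamma_{n'}\delta$, so $\varepsilon_{n'}(x)\le2\delta$. In both cases $\varepsilon_{n'}(x)\le2\varepsilon_{n'}(x')$. Applying \eqref{eq:head} with $n'$ and $q'$ to both $x$ and $x'$, we find
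\[
\|P_{n'}x-x'\|_{q'}\le\|Q_{n'}x'\|_{q'}+3c_0\gamma_{n',q'}\,\varepsilon_{n'}(x').
\]
Also $\|P_{n'}x-x\|_q\le\|Q_nx\|_q$. So $P_{n'}x$ lies in both balls, and Proposition~\ref{pro:round} applies.

It remains to compare the rate functions. Given $n$, let $m\ge n$ be the first index with $\|Q_mx\|_1\le\gamma_{m+1}t$. Either $m=n$, or $\gamma_mt<\|Q_{m-1}x\|_1\le\|Q_nx\|_1$. Therefore
\[
\Theta_q(x,t)\le2\|Q_mx\|_1+\gamma_mt\le3\|Q_nx\|_1+\gamma_nt,
\]
which proves $\Theta_q\le2\varphi$. By convexity, $\Gamma_1(\{1,\dots,n\})$ equals \eqref{eq:signs}. Hence $\Phi_q\le\Phi_1\le\varphi/2$.
\end{proof}

For $q=1$, parts (a) and (b) retain the rates of \cite{FHV} and \cite{FG}, respectively, and we claim no gain from pruning in that norm. The gain occurs for $q>1$, where both the tail term and the noise amplification become smaller.

\begin{remark}
Under \eqref{eq:range} two classical procedures give parts of (a). For one fixed $q$ and the sets $M=\{1,\dots,n\}$, one can truncate the sequence $(\langle f^{(k)},\yd\rangle)_k$ by the balancing principle (cf.\ \cite{MP}). Alternatively, soft thresholding of this sequence at the levels $\delta\|f^{(k)}\|_{Y^*}$, as in Donoho \cite{D}, bounds the $k$-th error component by $\min\{|\xdag_k|,2\delta\|f^{(k)}\|_{Y^*}\}$. This controls all norms, but it leads back to the sums $\sum_{k\le n}\|f^{(k)}\|_{Y^*}$ of \cite{BFH} and loses the improvement made in \cite{FHV}. Theorem~\ref{thm:main} keeps that improvement for all $q$ and all $M$ together.
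\end{remark}

\begin{remark}\label{rem:lower}
Our lower bounds use the standard two-point argument. If $\|Ah\|_Y\le\delta$, then $\yd=0$ is admissible for both solutions $\pm h$. So every reconstruction method has $\ell^q$-error at least $\|h\|_q$ for one of them.

For instance, fix any $A$, $n$, $q$ and $\delta$, and take for $h$ a near-maximizer in the definition of $\gamma_{n,q}$, multiplied by $\delta$. It follows that every method has error at least $\frac14(\|Q_n\xdag\|_q+\gamma_{n,q}\delta)$ for some $\xdag$ with $\|Q_n\xdag\|_1\le\gamma_n\delta$. For this $\xdag$ the bound in (b) is attained up to a constant.
\end{remark}

\begin{example}[H\"older rates]\label{ex:hoelder}
If $\|Q_n\xdag\|_q=O(n^{-b})$ and $\Gamma_q(\{1,\dots,n\})=O(n^\nu)$ with $b,\nu>0$, then (a) gives
\[
\|P_Sz-\xdag\|_q=O\bigl(\delta^{\frac b{b+\nu}}\bigr)\qquad\text{as }\delta\to0 .
\]
On the class $\mathcal K_s:=\{x:|x_k|\le k^{-s-1}\text{ for all }k\}$, $s>0$, the first assumption holds uniformly with
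\[
b=b_q:=s+1-1/q .
\]
\end{example}

\begin{example}[Ces\`aro operator]\label{ex:cesaro}
Let $Y=\ell^2$ and $[Ax]_k=\frac1k\sum_{j\le k}x_j$. Then \eqref{eq:range} holds with $f^{(1)}=e^{(1)}$ and $f^{(k)}=ke^{(k)}-(k-1)e^{(k-1)}$ for $k\ge2$. Since $\|\sum_{k\le n}a_kf^{(k)}\|_2\le2n\|P_na\|_2$, we can take $\nu=\frac12+\frac1q$ for $1\le q\le2$. For these $q$ and $\xdag\in\mathcal K_s$ the error is $O(\delta^{b_q/(s+3/2)})$. In the Hilbert space norm this is
\[
O\bigl(\delta^{\frac{2s+1}{2s+3}}\bigr),\qquad\text{while \cite{FHV} gives}\qquad O\bigl(\delta^{\frac{2s}{2s+3}}\bigr).
\]

No method does better on $\mathcal K_s$. Indeed, let $h_k=(-1)^k(4n)^{-s-1}$ for $2n<k\le4n$ and $h_k=0$ otherwise. Then $h\in\mathcal K_s$, $\|Ah\|_2\le n^{-s-3/2}$ and $\|h\|_q\asymp n^{-b_q}$. Now use Remark~\ref{rem:lower} with $n=\lceil\delta^{-1/(s+3/2)}\rceil$.
\end{example}

\begin{example}[bidiagonal operator]
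Let $Y=\ell^2$ and $[Ax]_k=(x_k-x_{k+1})/k$ (cf.\ \cite{FH}). Condition \eqref{eq:range} fails, because $\|A(e^{(1)}+\dots+e^{(n)})\|_2=1/n$. For $h\in\ell^1$ choose $m\in(n,3n]$ with $|h_m|\le\|Q_nh\|_1/(2n)$. From $h_k=h_m+\sum_{j=k}^{m-1}j[Ah]_j$ we get
\begin{equation}\label{eq:bidiag}
\|P_nh\|_\infty\le\frac{\|Q_nh\|_1}{2n}+3n^{3/2}\|Ah\|_2 .
\end{equation}
By the triangle inequality,
\[
\tfrac13\|h\|_1+\|x\|_1-\|x+h\|_1\le\tfrac43\|P_nh\|_1-\tfrac23\|Q_nh\|_1+2\|Q_nx\|_1 .
\]
So \eqref{eq:vi} holds with $\beta=\frac13$ and $\gamma_n=3n^{5/2}$, and \eqref{eq:bidiag} gives $\gamma_{n,q}\le\frac92n^{3/2+1/q}$. For $\xdag\in\mathcal K_s$ take $n\asymp\delta^{-1/(s+5/2)}$ so large that $\|Q_n\xdag\|_1\le\gamma_n\delta$. Part (b) yields
\[
\|P_Sz-\xdag\|_q=O\bigl(\delta^{b_q/(s+5/2)}\bigr),\qquad1\le q\le\infty .
\]
Each of these rates is optimal on $\mathcal K_s$. To see this, apply Remark~\ref{rem:lower} to $h_k=(2n)^{-s-1}\min\{1,(2-k/n)_+\}$, for which $\|Ah\|_2\le n^{-s-5/2}$ and $\|h\|_q\asymp n^{-b_q}$.
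\end{example}

\section{Attainable error bounds and a convex pruning rule}\label{s4}

Proposition~\ref{pro:balls} is not tied to the rate functions of Section~\ref{s3}. Up to an absolute constant, it shows that the only obstructions to any system of $\ell^q$-error bounds come from two solutions and two exponents. A ball of infinite radius is understood to be $\R^\N$.

\begin{proposition}\label{pro:char}
Fix $\delta>0$ and numbers $r(x,q)\in[0,\infty]$ for $x\in\ell^1$, $1\le q\le\infty$. Consider the following statements.
\begin{itemize}
\item[(i)] There is a map $R:Y\to\ell^\infty$ with $\|R(y)-x\|_q\le r(x,q)$ for all $q$ whenever $\|Ax-y\|_Y\le\delta$.
\item[(ii)] The balls $B_q(x,r(x,q))$ and $B_{q'}(x',r(x',q'))$ intersect for all $q,q'$ whenever $\|Ax-Ax'\|_Y\le2\delta$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, and {\rm(ii)} implies {\rm(i)} with $40r$ in place of $r$.
\end{proposition}

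\begin{proof}
Under (i) both balls contain $R(\frac12(Ax+Ax'))$. Under (ii) fix $y$ and apply Proposition~\ref{pro:balls} to the balls of finite radius whose centres satisfy $\|Ax-y\|_Y\le\delta$. Put $R(y):=w$, or $R(y):=0$ if there is no such ball.
\end{proof}

We do not claim that the rule \eqref{eq:rule} can be evaluated efficiently. However, if $Y$ is a Hilbert space and \eqref{eq:range} holds, then the bounds $\Phi_1$ and $\Phi_2$ are attained together by one finite dimensional convex problem.

Identify $Y^*$ with $Y$ and put $\Omega:=\supp z$, $\eta:=(1+\tau_2)\delta$ and $Y_0:=\operatorname{span}\{f^{(k)}:k\in\Omega\}$. Let $\Sigma$ maximize the concave function
\[
G(\Sigma):=\sum_{k\in\Omega}\min\bigl\{z_k^2/4,\ \langle\Sigma f^{(k)},f^{(k)}\rangle\bigr\}
\]
over the symmetric positive semidefinite operators on $Y_0$ with trace at most $\eta^2$. This is a semidefinite program. Set $\sigma_k:=\langle\Sigma f^{(k)},f^{(k)}\rangle^{1/2}$ for $k\in\Omega$ and $\sigma_k:=0$ otherwise.

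\begin{proposition}\label{pro:sdp}
The set $S:=\{k\in\Omega:|z_k|>4\sigma_k\}$ satisfies
\[
\|P_Sz-\xdag\|_q\le9(1+\tau_2)\,\Phi_q(\xdag,\delta)\qquad\text{for }q=1\text{ and }q=2 .
\]
\end{proposition}

\begin{proof}
Put $h:=z-\xdag$ and $\phi_q:=\Phi_q(\xdag,\eta)\le(1+\tau_2)\Phi_q(\xdag,\delta)$. We know that $\||\xdag|\wedge|h|\|_q\le\phi_q$. To treat $\sigma$ we use the Gaussian averaging familiar from the little Grothendieck inequality. Let $\xi$ be a centred Gaussian vector in $Y_0$ with covariance $\Sigma$. Then $\sigma_k=\sqrt{\pi/2}\,\mathbb E|\langle f^{(k)},\xi\rangle|$ for $k\in\Omega$, and $\mathbb E\|\xi\|_Y\le\eta$. Hence $\|P_M\sigma\|_q\le\sqrt{\pi/2}\,\eta\,\Gamma_q(M)$ for all finite $M$, and so
\[
m_q:=\||\xdag|\wedge\sigma\|_q\le\sqrt{\pi/2}\,\phi_q .
\]

Let $q=1$. Summing $|h_k|+|\xdag_k|-|z_k|\le2\min\{|\xdag_k|,|h_k|\}$ and using \eqref{eq:z} gives $\|h\|_1\le2\phi_1$. On $\Omega\setminus S$ we have $|\xdag_k|\le|h_k|+4\sigma_k$. Therefore
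\[
\|P_Sz-\xdag\|_1\le\|h\|_1+\|P_{\Omega\setminus S}\xdag\|_1\le3\phi_1+4m_1\le9\phi_1 .
\]

Let $q=2$ and $T:=\{k\in\Omega:|z_k|\le2|\xdag_k|\}$. On $T$ we have $|h_k|\le3|\xdag_k|$, on $\Omega\setminus T$ we have $|h_k|>|z_k|/2>|\xdag_k|$, and outside $\Omega$ we have $|h_k|=|\xdag_k|$. Thus $\|P_Tz-\xdag\|_2\le3\phi_2$.

Let $v$ be the orthogonal projection of $Ah$ onto $Y_0$. The operator $\langle\cdot,v\rangle v$ is feasible and $\langle f^{(k)},v\rangle=h_k$ on $\Omega$. Comparing it with $\Sigma$ gives
\[
\frac14\sum_{k\in\Omega\setminus T}z_k^2\le G(\Sigma)\le
\frac14\sum_{k\in\Omega\setminus T}z_k^2-\frac3{16}\sum_{k\in S\setminus T}z_k^2+m_2^2 .
\]
On $T\setminus S$ we have $|z_k|\le4\min\{|\xdag_k|,\sigma_k\}$. Hence
\[
\|P_Sz-P_Tz\|_2^2\le\bigl(\tfrac{16}3+16\bigr)m_2^2\le36\phi_2^2,
\]
and the triangle inequality completes the proof.
\end{proof}

By H\"older's inequality, this rule already attains all rates of Example~\ref{ex:cesaro}.

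\section{The special case of diagonal operators}\label{s5}

Let $Y=\ell^r$, $1<r\le\infty$, and $[Ax]_k=d_kx_k$ with a bounded sequence of numbers $d_k>0$. Condition \eqref{eq:range} holds with $f^{(k)}=e^{(k)}/d_k$. The choice $d_k=1$ is the denoising problem of \cite[Section~5]{FHV}. For these operators Theorem~\ref{thm:main} is optimal for every decay pattern, every exponent and every noise level.

\begin{proposition}\label{pro:diag}
Let $\bar x\in\ell^1$, $1\le q\le\infty$ and $\delta>0$. On the class $\{\xdag:|\xdag|\le|\bar x|\}$ the worst-case $\ell^q$-error of every method is at least $\psi_q(\bar x,\delta)$, even if the method depends on $\bar x$ and $q$. That of the $\psi$-rule is at most $81(1+\tau_2)\psi_q(\bar x,\delta)$.
\end{proposition}

\begin{proof}
If $\|Ah\|_Y\le\delta$, then $h':=|\bar x|\wedge|h|$ belongs to the class and $\|Ah'\|_Y\le\delta$. Remark~\ref{rem:lower} gives the lower bound. The upper bound follows from Theorem~\ref{thm:main}(a), because $\psi_q(x,\delta)$ is monotone in $|x|$.
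\end{proof}

From now on let $Y=\ell^2$. For data $\yd\ne0$ with nonnegative components, the optimality condition for \eqref{eq:tik} shows that the residual is nonzero and that
\begin{equation}\label{eq:soft}
[\xad]_k=\bigl(\yd_k/d_k-\lambda/d_k^2\bigr)_+,\qquad\lambda:=\alpha\|A\xad-\yd\|_2^{2-p} .
\end{equation}

\begin{proposition}\label{pro:plain}
Let $d_k=k^{-\zeta}$ and $\xdag_k=k^{-s-1}$ with $\zeta,s>0$, and let $1<q\le2$. Define
\[
\kappa_1:=\frac s{s+\zeta+\frac12},\qquad
\kappa_2:=\frac{b_q}{s+\zeta+1-\frac1{2q}},\qquad
\kappa_3:=\frac{b_q}{s+\zeta+\frac12},
\]
so that $\kappa_3>\max\{\kappa_1,\kappa_2\}$. There are $c,C>0$ such that for all sufficiently small $\delta$ the following holds.
\begin{itemize}
\item[(i)] For some admissible data, the discrepancy principle gives $\|z-\xdag\|_\infty\ge c\,\delta^{\kappa_1}$.
\item[(ii)] For some admissible data, $\inf_{\alpha>0}\|\xad-\xdag\|_q\ge c\,\delta^{\kappa_2}$.
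\item[(iii)] For all admissible data, the $\psi$-rule gives $\|P_Sz-\xdag\|_q\le C\delta^{\kappa_3}$.
\end{itemize}
\end{proposition}

\begin{proof}
Assertion (iii) is Example~\ref{ex:hoelder} with $\nu=\zeta+\frac1q-\frac12$. For the other two let $\delta\le1$, $m\in\N$ and
\[
\yd:=A\xdag+\delta e^{(m)},\qquad E:=\delta m^\zeta,\qquad K:=(2E/\delta^2)^{1/(s+1+2\zeta)}\ge1 .
\]
If $\lambda\le\delta^2/(2E)$, then \eqref{eq:soft} gives
\begin{equation}\label{eq:alt1}
[\xad]_m-\xdag_m\ge E/2 .
\end{equation}
Otherwise $[\xad]_k=0$ for all $k\ge K$ with $k\ne m$. In that case
\begin{equation}\label{eq:alt2}
\|\xad-\xdag\|_q\ge c_1K^{-b_q},\qquad\|A\xad-\yd\|_2\ge c_1K^{-(s+\zeta+1/2)},
\end{equation}
where $c_1>0$ depends only on $s$, $\zeta$ and $q$.

For (ii) note that $\kappa_2<1$, so we can choose $m$ with $E\asymp\delta^{\kappa_2}$. Then also $K^{-b_q}\asymp\delta^{\kappa_2}$, and either alternative gives the claim.

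For (i) fix $\epsilon>0$. Since $\kappa_1<1$, for small $\delta$ there is an $m$ with $\frac\epsilon2\delta^{\kappa_1}\le2E\le\epsilon\delta^{\kappa_1}$. Then
\[
K\le\epsilon^{1/(s+1+2\zeta)}\delta^{-1/(s+\zeta+1/2)} .
\]
If $\epsilon$ is small enough, the second inequality in \eqref{eq:alt2} contradicts \eqref{eq:discr}. So \eqref{eq:alt1} holds.
\end{proof}

The exponent $\kappa_1$ is that of the $\ell^1$-rate in Theorem~\ref{thm:known} with \eqref{eq:signs}. Thus the worst-case error of the unpruned solution $z$ has the same order in every $\ell^q$-norm. For $s=\zeta=1$ and $q=2$ the three exponents are $\frac25$, $\frac6{11}$ and $\frac35$.

\begin{example}[failure of simpler pruning]
In Theorem~\ref{thm:main}(a) the set $S$ cannot be restricted to initial segments, or to sets of the form $\{k:|z_k|>t\}$. Let $N$ be large, $\delta=1$, $d_1=N^{-1/4}$ and $d_k=1$ for $k\ge2$. Take
\[
\xdag=N^{-1/4}\bigl(e^{(2)}+\dots+e^{(N+1)}\bigr),\qquad\yd=A\xdag+e^{(1)} .
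\]
By \eqref{eq:soft} and \eqref{eq:discr} we have $\lambda\le\tau_2N^{-1/2}$. So $z_1\ge N^{1/4}-\tau_2$ is both the first and the largest component of $z$. Keeping it causes an $\ell^\infty$-error of at least $z_1$, whereas $\psi_\infty(\xdag,1)\le N^{-1/4}$. A set of either restricted form that omits it is empty. It then causes the $\ell^1$-error $N^{3/4}$, whereas $\psi_1(\xdag,1)\le N^{1/2}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BK} Yu.~A. Brudnyi and N.~Ya. Krugljak, \emph{Interpolation Functors and Interpolation Spaces, Vol.~I}, North-Holland, Amsterdam, 1991.

\bibitem{BFH} M.~Burger, J.~Flemming and B.~Hofmann, Convergence rates in $\ell^1$-regularization if the sparsity assumption fails, \emph{Inverse Problems} 29 (2013), 025013.

\bibitem{D} D.~L. Donoho, De-noising by soft-thresholding, \emph{IEEE Trans. Inform. Theory} 41 (1995), 613--627.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, \emph{Biometrika} 81 (1994), 425--455.

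\bibitem{FG} J.~Flemming and D.~Gerth, Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94; arXiv:1701.03460.

\bibitem{FH} J.~Flemming and M.~Hegland, Convergence rates in $\ell^1$-regularization when the basis is not smooth enough, \emph{Appl. Anal.} 94 (2015), 464--476.

\bibitem{FHV} J.~Flemming, B.~Hofmann and I.~Veseli\'c, On $\ell^1$-regularization in light of Nashed's ill-posedness concept, \emph{Comput. Methods Appl. Math.} 15 (2015), 279--289; arXiv:1501.07415.

\bibitem{FHV2} J.~Flemming, B.~Hofmann and I.~Veseli\'c, A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity, \emph{J. Inverse Ill-Posed Probl.} 24 (2016), 139--148.

\bibitem{GH} D.~Gerth and B.~Hofmann, On $\ell^1$-regularization under continuity of the forward operator in weaker topologies, arXiv:1711.08642.

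\bibitem{MP} P.~Math\'e and S.~V. Pereverzev, Geometry of linear ill-posed problems in variable Hilbert scales, \emph{Inverse Problems} 19 (2003), 789--803.

\bibitem{MH} P.~Miller and T.~Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, \emph{Numer. Math.} 149 (2021), 341--374.

\bibitem{PH} R.~Plato and B.~Hofmann, Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces, arXiv:2510.16821.

\end{thebibliography}

\end{document}
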